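# The Limits of the Natural Neural Tangent Kernel: Optimal Linearization Error of Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Wide neural networks are often analyzed through their linearization at initialization, whose training is governed by the neural tangent kernel (NTK) [Jacot et al., 2018, Lee et al., 2019]. Rudner et al. [2019] observed that, under continuous-time natural gradient descent, a smooth network of any width agrees with its linearization on the training points as long as its Gram matrix is invertible. For test points they bounded the discrepancy by a quantity that need not decay with the width, and asked which finite-width architectures make the two dynamics agree. For fully connected networks, Karakida and Osawa [2020] bound the test discrepancy by $O(\text{width}^{-1/2})$, and under gradient descent finite-width corrections of order $1/\text{width}$ are known [Dyer and Gur-Ari, 2020, Huang and Yau, 2020]. Boix-Adserà and Littwin [2023] show that a general linearization bound is tight by exhibiting one bad model. To our knowledge, no earlier result determines how small the discrepancy can be made by choosing the architecture well.

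Here we solve this problem for *quadratic networks*, whose output is a homogeneous quadratic function of $p$ parameters and a linear function of an arbitrary input in $\mathbb R^N$. The class contains all bias-free two-layer linear networks, with any sparsity or weight sharing. We use standard Gaussian initialization and continuous-time training, and fix an initial residual of kernel norm at most $R\le p^{1/16}$. For fixed $\delta\in(0,1/2)$ and large $N$, the smallest test discrepancy that an architecture can guarantee on every task with probability $9/10$ is

$$
\Theta\!\left(\frac{R^2}{p\sqrt{\log p}}\right)\quad\text{if } N^8\le p\le 2^{(1/2-\delta)N},
\qquad\qquad 0\quad\text{if } p\ge 2^{N/2+1}.
$$

The exact solution on training points can therefore be extended to all test points at finite width, but within this class it takes exponentially many parameters. We find the exact number required. The main step is the lower bound, which turns a network with small discrepancy into a quantum random access code.

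## 2 Preliminaries

This section fixes the training dynamics, the class of networks, and the measure of discrepancy. For matrices, $\|\cdot\|$ is the Frobenius norm and $\{A,B\}=AB+BA$.

### 2.1 Natural Gradient Descent and Its Linearization

Let $f_\theta(x)=\langle x,\beta(\theta)\rangle$, where $\beta:\mathbb R^p\to\mathbb R^N$ is $C^3$ and $N\ge2$. Every $x\in\mathbb R^N$ is an admissible input. We identify the NTK $K_\theta(x,x')=\langle\nabla f_\theta(x),\nabla f_\theta(x')\rangle$ with an $N\times N$ matrix.

Let the rows of $\mathcal X$ be linearly independent training inputs, with targets $\mathcal Y$ and initial residual $r=\mathcal Y-f_{\theta_0}(\mathcal X)$. Write $J_\theta=\nabla f_\theta(\mathcal X)$ and $G_\theta=J_\theta J_\theta^\top$. With the generalized inverse used by Rudner et al. [2019], and with constants absorbed into time, natural gradient descent under squared loss is

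$$\dot\theta=J_\theta^\top G_\theta^{-1}(\mathcal Y-f_\theta(\mathcal X)).$$

The residual at time $t$ is $e^{-t}r$. In the variable $s=1-e^{-t}$, the true dynamics and the linearized predictions are

$$
\frac{d\theta_s}{ds}=J_{\theta_s}^\top G_{\theta_s}^{-1}r,\qquad
f^{\rm lin}_s(x)=f_{\theta_0}(x)+s\,\Theta^{\rm nat}_{\theta_0}(x,\mathcal X)\,r, \tag{1}
$$

where $\Theta^{\rm nat}_\theta(x,\mathcal X)=K_\theta(x,\mathcal X)G_\theta^{-1}$ is the natural NTK.

A run is *regular* if (1) has a solution on $[0,1]$ with $G_{\theta_s}\succ0$. Its *discrepancy* is $D=f_{\theta_1}(x)-f_1^{\rm lin}(x)$. For other runs we set $|D|=\infty$. Our lower bound does not use this convention.

### 2.2 Quadratic Networks

**Assumption 1** (Quadratic Network)**.** *The network is $f_\theta(x)=\frac12\theta^\top A_x\theta$, where $x\mapsto A_x$ is a linear map into the symmetric $p\times p$ matrices with $\operatorname{tr}(A_xA_{x'})=\langle x,x'\rangle$. The initialization is $\theta_0\sim\mathcal N(0,I_p)$.*

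The normalization says that $\mathbb EK_{\theta_0}=I$. Any injective map $x\mapsto A_x$ satisfies it after a linear change of input coordinates. Examples include fully connected, convolutional and diagonal two-layer linear networks, and matrix factorization with general linear measurements [Gunasekar et al., 2017, Woodworth et al., 2020].

A *task of size $R$* is a triple $(\mathcal X,r,x)$ with $r^\top(\mathcal X\mathcal X^\top)^{-1}r\le R^2$ and $\|x\|\le1$. The task is fixed before $\theta_0$ is drawn. Equivalently, the centered network $f_\theta-f_{\theta_0}$ is trained on fixed targets, as in Chizat et al. [2019]. The optimal discrepancy is

$$
\Delta(N,p,R)=\inf_{A}\ \sup_{\text{tasks of size }R}\ \inf\{\varepsilon\ge0:\ \mathbb P(|D|>\varepsilon)\le 1/10\}. \tag{2}
$$

### 2.3 Clifford Systems

A *Clifford system* of size $k\ge2$ consists of real symmetric $d\times d$ matrices $\gamma_1,\dots,\gamma_k$ with $\{\gamma_i,\gamma_j\}=2\delta_{ij}I$. We write $\gamma(w)=\sum_jw_j\gamma_j$. By the Hurwitz–Radon theory, such a system exists if and only if $d$ is a multiple of $p_*(k)$, where

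$$
p_*(2),\dots,p_*(9)=2,4,8,8,16,16,16,16,\qquad p_*(k+8)=16\,p_*(k)
$$

[Ferus et al., 1981]. In particular, $2^{(k-1)/2}\le p_*(k)\le2^{k/2+1}$.

## 3 Exact Linearization on Test Points

We first ask when the discrepancy vanishes. A model is *exact* if $f_{\theta_s}(x)=f_s^{\rm lin}(x)$ for all $\theta_0,\mathcal X,r,x$, for as long as (1) has a solution with $G_{\theta_s}\succ0$.

### 3.1 General Architectures

Let $T_\theta(x,x';\alpha)$ be the derivative of $K_\theta(x,x')$ in the direction $\nabla f_\theta(\alpha)$, and define

$$
\Psi(\theta;\alpha,\xi)=K_\theta(\alpha,\alpha)\,T_\theta(\xi,\alpha;\alpha)-K_\theta(\xi,\alpha)\,T_\theta(\alpha,\alpha;\alpha).
$$

Consider one training input $\alpha$ with $K_{\theta_0}(\alpha,\alpha)>0$ and a test input $\xi$. Appendix A shows that

$$
D=\frac{\Psi(\theta_0;\alpha,\xi)}{2K_{\theta_0}(\alpha,\alpha)^3}\,r^2+o(r^2)\qquad(r\to0). \tag{3}
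$$

Multiplying $K_\theta$ by a scalar leaves the natural NTK unchanged. This is the only freedom that exactness allows.

**Proposition 1** (Exactness and Rescaling of the NTK)**.** *Let $K_\theta\succ0$ on an open set $\mathcal U$. All solutions of (1) in $\mathcal U$ agree with their linearizations on all inputs if and only if, along each of them, $K_{\theta_s}$ is a scalar multiple of $K_{\theta_0}$.*

*Proof.* See Appendix A. □

### 3.2 Exact Quadratic Networks

**Theorem 1** (Classification of Exact Quadratic Networks)**.** *Under Assumption 1, a network is exact if and only if there is a matrix $\Lambda$ such that*

$$
\{A_x,A_{x'}\}=2\langle x,x'\rangle\Lambda\quad\text{for all }x,x'. \tag{4}
$$

*Such a network exists if and only if $p\ge p_*(N)$. For every task, its run is almost surely regular.*

*Proof.* See Appendix B. □

Relation (4) and its connection to Clifford systems are known from the classification of quadratic harmonic morphisms [Ou and Wood, 1996, Ou, 1997]. Theorem 1 shows that exact linearization forces this relation.

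These networks need not stay near their initialization. If $\Lambda=I/p$, then $K_{\theta_s}=u_sI$ with

$$
u_s^2=u_0^2+\frac4p\left(\|\beta(\theta_s)\|^2-\|\beta(\theta_0)\|^2\right). \tag{5}
$$

Large targets thus increase the NTK by an arbitrarily large factor, while every prediction equals the linearized one.

**Corollary 1** (Models of Any Depth)**.** *Suppose a model as in Section 2.1 is exact, and that at some parameter the Jacobian of $\beta$ vanishes while the Hessians of its $N$ components are linearly independent. Then $p\ge p_*(N)$.*

*Proof.* See Appendix B. □

## 4 Optimal Discrepancy below the Exactness Threshold

Theorem 1 does not rule out networks of polynomial size with exponentially small discrepancy. We now exclude this and find the optimal rate.

Let $(\alpha,\xi)$ be a uniformly random orthonormal pair in $\mathbb R^N$, independent of $\theta_0$, and set

$$
\Gamma(\alpha,\xi)=\{A_\alpha,\{A_\alpha,A_\xi\}\},\qquad Q=\mathbb E\|\Gamma(\alpha,\xi)\|^2,\qquad M=\mathbb E\operatorname{tr}A_\alpha^6.
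$$

Since $\operatorname{tr}A_\alpha^2=1$, we have $p^{-2}\le M\le1$.

**Lemma 1** (Size of the Second-Order Term)**.** *Under Assumption 1, $\mathbb E\,\Psi(\theta_0;\alpha,\xi)^2\ge Q/608$.*

*Proof.* See Appendix B. □

**Lemma 2** (Obstruction to Approximate Anticommutation)**.** *For each $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, under Assumption 1, if $N\ge1/\delta$ and $p\le2^{(1/2-\delta)N}$, then $Q\ge c_\delta M/\log p$.*

*Proof.* See Appendix C. □

The closest earlier results are dimension bounds for $k$ approximately anticommuting reflections or overlapping qubits [Chao et al., 2017, Ostrev and Vidick, 2016, Regev and Vidick, 2019]. They require pairwise errors of order $1/k$ or smaller. To obtain the sharp logarithm we must tolerate errors of order $k^{-1/2}$ in the Frobenius norm, and handle matrices with arbitrary spectra.

**Theorem 2** (Lower Bound for Every Quadratic Network)**.** *For each $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Let Assumption 1 hold, with $N\ge1/\delta$, $p\le2^{(1/2-\delta)N}$ and $0<R\le p^{1/16}$. There is a task of size $R$, with one training point, such that with probability at least $1/5$ the run is regular and*

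$$
|D|\ge\frac{c_\delta R^2}{p\sqrt{\log p}}.
$$

*Proof.* See Appendix D. □

With one training point, ordinary gradient flow traces the same curve, so Theorem 2 applies to it as well. If the matrices $A_x$ commute, as in diagonal networks, the proof gives the larger lower bound $cR^2/p$. The next result shows that noncommuting matrices do gain the logarithmic factor.

**Theorem 3** (A Matching Architecture)**.** *For each $\tau\in(0,1)$ there are constants $C_\tau,p_\tau$ with the following property. For all $N\ge2$ and $p\ge\max(N^8,p_\tau)$, there is a network satisfying Assumption 1 such that, for every task of size $R\le p^{1/16}$, with probability at least $1-\tau$ the run is regular and*

$$
|D|\le\frac{C_\tau R^2}{p\sqrt{\log p}}.
$$

*Proof.* See Appendix E. □

The network is a sum of blocks. Each block projects the input to $\Theta(\log p)$ dimensions and applies a Clifford system there. Combining dimension reduction with Clifford matrices is an idea from quantum information [Chao et al., 2017, Ostrev and Vidick, 2016]. Here the projections must also cancel a deterministic error of order $R^3/p$.

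Theorems 1, 2 and 3 together give the result stated in the introduction.

**Corollary 2** (Optimal Discrepancy)**.** *Fix $\delta\in(0,1/2)$ and let $N$ be sufficiently large. If $N^8\le p\le2^{(1/2-\delta)N}$ and $0<R\le p^{1/16}$, then*

$$
\frac{c_\delta R^2}{p\sqrt{\log p}}\le\Delta(N,p,R)\le\frac{CR^2}{p\sqrt{\log p}}.
$$

*If $p\ge p_*(N)$, then $\Delta(N,p,R)=0$ for every $R$.*

## 5 Conclusion

For quadratic networks with standard Gaussian initialization, we determined when linearized natural gradient descent is exact on test points, and found the optimal discrepancy in the range of Corollary 2. The optimal rate remains open for $p<N^8$ and in the window just below $p_*(N)$. Like the upper bound of Rudner et al. [2019], our lower bound compares two runs from the same initialization. It does not bound the distance between their laws, and it does not cover general activation functions.

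# Supplementary Material

## Appendix A Training on One Point

With one training input $\alpha$, the solution of (1) is a reparameterization of the curve $\theta'(t)=\nabla f_{\theta(t)}(\alpha)$, $\theta(0)=\theta_0$. Put

$$
F(t)=f_{\theta(t)}(\alpha)-f_{\theta_0}(\alpha),\qquad H(t)=f_{\theta(t)}(\xi)-f_{\theta_0}(\xi).
$$

Then $F'=K(\alpha,\alpha)$, $H'=K(\xi,\alpha)$, $F''=T(\alpha,\alpha;\alpha)$ and $H''=T(\xi,\alpha;\alpha)$. If $F$ reaches $r$ on an interval around $0$ where $F'>0$, the run is regular and

$$
D(r)=H(F^{-1}(r))-r\,H'(0)/F'(0). \tag{6}
$$

Differentiating twice gives (3), because $\Psi=(F'H''-H'F'')(0)$. Also, $\Psi=0$ whenever $K_\theta(\alpha,\alpha)=0$. Hence every exact model has $\Psi\equiv0$.

*Proof of Proposition 1.* We have $\frac{d}{ds}f_{\theta_s}(x)=\Theta^{\rm nat}_{\theta_s}(x,\mathcal X)r$. If the NTK changes only by a scalar, this derivative is constant, which proves one direction.

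Conversely, agreement with the linearization gives $\Psi\equiv0$ on $\mathcal U$. Fix $\theta\in\mathcal U$ and choose input coordinates in which $K_\theta=I$. For $\alpha\ne0$,

$$
T(\xi,\alpha;\alpha)=\ell(\alpha)\langle\xi,\alpha\rangle,\qquad \ell(\alpha)=T(\alpha,\alpha;\alpha)/\|\alpha\|^2.
$$

The quadratic form $T(e_i,\alpha;\alpha)=\ell(\alpha)\alpha_i$ vanishes on $\{\alpha_i=0\}$, so it is divisible by $\alpha_i$. It follows that $\ell$ is linear.

The trilinear form $T(x,x';\alpha)-\ell(\alpha)\langle x,x'\rangle$ is symmetric in its first two arguments and antisymmetric in its last two, so it vanishes. Thus $T_\theta(\cdot,\cdot;\alpha)=\ell_\theta(\alpha)K_\theta$, and this identity shows that $\ell_\theta$ is continuous in $\theta$. Every solution of (1) has velocity $\nabla f_{\theta_s}(\alpha_s)$ with $\alpha_s=\mathcal X^\top G_{\theta_s}^{-1}r$. Therefore $\frac{d}{ds}K_{\theta_s}=\ell_{\theta_s}(\alpha_s)K_{\theta_s}$. □

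## Appendix B The Second-Order Term and Exact Networks

We use the Poincaré inequality on $S^{N-1}$, whose spectral gap is $N-1$. For a $C^1$ function $\phi$ with scalar or matrix values, it reads

$$
\mathbb E\|\phi(\alpha)-\mathbb E\phi\|^2\le\mathbb E\|\partial_\xi\phi(\alpha)\|^2. \tag{7}
$$

For a given orthonormal pair, write $A=A_\alpha$ and $B=A_\xi$. We work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$, and put $\sigma_{ij}=a_i+a_j$. Then

$$
\sum_ia_i^2=\sum_{i,j}B_{ij}^2=1,\qquad\sum_ia_iB_{ii}=0,\qquad\Gamma_{ij}=\sigma_{ij}^2B_{ij}.
$$

The curve of Appendix A is $e^{tA}\theta_0$. Writing $\theta_i$ for the coordinates of $\theta_0$,

$$
F(t)=\tfrac12\sum_ia_i(e^{2ta_i}-1)\theta_i^2,\qquad H(t)=\tfrac12\sum_{i,j}B_{ij}(e^{t\sigma_{ij}}-1)\theta_i\theta_j. \tag{8}
$$

*Proof of Lemma 1.* Fix $(\alpha,\xi)$, and let $\mu=\operatorname{tr}A^3$ and $\nu=\operatorname{tr}A^2B$. By (8),

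$$
\Psi=\tfrac12\sum_{i,j}B_{ij}\sigma_{ij}\,\theta_i\theta_j\,L_{ij},\qquad L_{ij}=\sum_la_l^2(\sigma_{ij}-2a_l)\theta_l^2.
$$

Each $L_{ij}$ depends only on the squares $\theta_l^2$. By sign symmetry, the terms of distinct unordered pairs $i\ne j$ are orthogonal in $L^2$ to each other and to the sum $\Psi_{\rm diag}$ of the diagonal terms.

*Off-diagonal terms.* Fix $i\ne j$ and write $L_{ij}=\sum_lc_l\theta_l^2$, so that $\sum_lc_l=\sigma_{ij}-2\mu$. Reweight the Gaussian measure by the density $\theta_i^2\theta_j^2$. The coordinates stay independent, and $\theta_i^2,\theta_j^2$ now have mean $3$ and variance $6$. So $L_{ij}$ has mean $\sigma_{ij}-2\mu+2c_i+2c_j$ and variance at least $6c_i^2+6c_j^2$. By Cauchy–Schwarz,

$$
(\sigma_{ij}-2\mu)^2\le\tfrac73\,\mathbb E_\theta[\theta_i^2\theta_j^2L_{ij}^2].
$$

The off-diagonal terms thus contribute at least $\frac3{14}\sum_{i\ne j}B_{ij}^2\sigma_{ij}^2(\sigma_{ij}-2\mu)^2$ to $\mathbb E_\theta\Psi^2$.

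*Diagonal terms.* We have

$$\Psi_{\rm diag}=2\sum_{i\ne l}B_{ii}a_ia_l^2(a_i-a_l)\theta_i^2\theta_l^2.$$

Expand this in products of the centered variables $\theta_i^2-1$. The constant term is $2\nu$. The coefficient of $\theta_i^2-1$ is $2(w_i+a_i^2\nu)$, where $w_i=B_{ii}a_i(a_i-\mu)$. Since $\sum_ia_i^4\le1$,

$$
\mathbb E_\theta\Psi_{\rm diag}^2\ge4\nu^2+8\sum_i(w_i+a_i^2\nu)^2\ge2\sum_iw_i^2=\tfrac18\sum_iB_{ii}^2\sigma_{ii}^2(\sigma_{ii}-2\mu)^2.
$$

*Combining the terms.* We have shown

$$
\mathbb E_\theta\Psi^2\ge\tfrac18\sum_{i,j}B_{ij}^2\sigma_{ij}^2(\sigma_{ij}-2\mu)^2,\qquad\mathbb E_\theta\Psi^2\ge4\nu^2.
$$

Treating $|\sigma|\ge4|\mu|$ and $|\sigma|<4|\mu|$ separately gives $\sigma^4\le4\sigma^2(\sigma-2\mu)^2+256\mu^4$. As $|\mu|\le1$, we obtain $Q\le32\,\mathbb E\Psi^2+256\,\mathbb E\mu^2$.

Finally, $\mu$ is odd in $\alpha$ and $\partial_\xi\mu=3\nu$. By (7), $\mathbb E\mu^2\le9\,\mathbb E\nu^2\le\frac94\mathbb E\Psi^2$. Hence $Q\le608\,\mathbb E\Psi^2$. □

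*Proof of Theorem 1.* Exactness gives $\Psi\equiv0$, so $Q=0$ by Lemma 1. By continuity, $\sigma_{ij}^2B_{ij}=0$ for every orthonormal pair, and therefore $\{A_\alpha,A_\xi\}=0$. Applying this to $(\alpha\pm\xi)/\sqrt2$ gives $A_\alpha^2=A_\xi^2$. Thus (4) holds on an orthonormal basis, and hence everywhere. Conversely, (4) gives $K_\theta=(\theta^\top\Lambda\theta)I$, so the natural NTK is constant and the network is exact.

Under (4), $\Lambda=A_\alpha^2$ for every unit $\alpha$. So $\Lambda$ is nonzero, positive semidefinite, and commutes with every $A_x$. On an eigenspace with eigenvalue $\lambda>0$, the matrices $A_{e_i}/\sqrt\lambda$ form a Clifford system. This forces $p\ge p_*(N)$. If $p\ge p_*(N)$, take $A_x=\gamma(x)/\sqrt{p_*(N)}$, padded with zeros.

For regularity, let $v=\mathcal X^\top(\mathcal X\mathcal X^\top)^{-1}r$. Almost surely $\theta_0^\top\Lambda\theta_0>0$, which settles the case $v=0$. Otherwise (1) reads $d\theta/ds=A_v\theta/(\theta^\top\Lambda\theta)$. Its solution is $e^{tA_v}\theta_0$, with

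$$
s(t)=\|v\|^{-2}\int_0^t\|A_ve^{t'A_v}\theta_0\|^2\,dt'.
$$

On each Clifford block, $A_v$ is nonzero and traceless, so it has a positive eigenvalue. Almost surely $\theta_0$ has a component in the corresponding eigenspace. Then $s(t)$ increases to infinity, and the run is regular. □

To verify (5), note that $u=\|\theta\|^2/p$ satisfies $d(u^2)/ds=8\langle v,\beta\rangle/p$, and that $d\beta/ds=v$.

*Proof of Corollary 1.* Let $\theta_*$ be the given parameter and let $A_x$ be the Hessian of $f_\theta(x)$ there. The map $x\mapsto A_x$ is injective, so we may normalize it as in Assumption 1. As $\varepsilon\to0$, we have $\nabla f_{\theta_*+\varepsilon\theta}(x)=\varepsilon A_x\theta+o(\varepsilon)$, and the Hessian tends to $A_x$. Thus $\varepsilon^{-4}\Psi(\theta_*+\varepsilon\theta;\alpha,\xi)$ tends to the function $\Psi$ of the quadratic network $A$. That function therefore vanishes identically, and the proof of Theorem 1 gives $p\ge p_*(N)$. □

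## Appendix C A Dimension Bound for Approximately Anticommuting Matrices

Let $h$ be the binary entropy. We use the random access code bound of Nayak [1999] in its average-case form:

> Suppose $k$ independent uniform bits are encoded as a quantum state in dimension $d$, and for each bit there is a measurement that predicts it. If the error probability, averaged over the strings and the $k$ positions, is $e$, then $\log_2d\ge k(1-h(e))$.

Indeed, the mutual information between the string and the state is at most $\log_2d$. By independence it is at least the sum of the mutual informations of the individual bits. Fano's inequality and concavity of $h$ then give the bound.

The next lemma is a version of the quantum union bound of Gao [2015].

**Lemma 3** (Products of Projections)**.** *For orthogonal projections $\Pi_1,\dots,\Pi_k$ and a vector $y$ in a Euclidean space,*

$$
\|y\|^2-\langle y,\Pi_k\cdots\Pi_1y\rangle\le2\sum_j\|(I-\Pi_j)y\|^2.
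$$

*Proof.* Put $e_0=0$, $e_j=y-\Pi_j\cdots\Pi_1y$, $b_j=(I-\Pi_j)y$ and $c_j=(I-\Pi_j)e_{j-1}$. The decomposition $e_j=b_j+\Pi_je_{j-1}$ is orthogonal, so $\|e_j\|^2-\|e_{j-1}\|^2=\|b_j\|^2-\|c_j\|^2$. Summing gives $\sum\|c_j\|^2\le\sum\|b_j\|^2$. Also $\langle y,e_j-e_{j-1}\rangle=\|b_j\|^2-\langle b_j,c_j\rangle$. Sum over $j$ and apply Cauchy–Schwarz. □

**Lemma 4** (Dimension Bound)**.** *Let $k$ be even, let $Y_1,\dots,Y_k$ be symmetric $p\times p$ matrices, and let $U_i=\operatorname{sign}(Y_i)$, with $\operatorname{sign}(0)=1$. For a nonzero $p\times p$ matrix $\Omega$, put*

$$
\bar e=\frac{2}{k\|\Omega\|^2}\sum_i\Big(\sum_{j\ne i}\|\{U_j,Y_i\}\|^2+\big\||Y_i|-\Omega\big\|^2\Big).
$$

*Then $2\log_2p\ge k\big(1-h(\min(\bar e,1/2))\big)$.*

*Proof.* For uniform $z\in\{0,1\}^k$, define

$$
W=U_k^{z_k}\cdots U_1^{z_1},\qquad\chi_i=(-1)^{\sum_{j\ne i}z_j}.
$$

Since $k$ is even, $z\mapsto\chi$ is a bijection, so the signs $\chi_i$ are independent and uniform. Encode $\chi$ by the unit vector $W\Omega/\|\Omega\|$ in the $p^2$-dimensional space of matrices. To predict $\chi_i$, measure the self-adjoint involution $Z\mapsto U_iZU_i$. The error probability is

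$$
\frac{\|U_iW\Omega U_i-\chi_iW\Omega\|^2}{4\|\Omega\|^2}. \tag{9}
$$

Fix $i$, drop this index from $Y_i,U_i,\chi_i$, and let $\varepsilon_z=\|WY-\chi YW\|$. Averaging the map $Z\mapsto\chi WZW^\top$ over $z$ gives $\Pi_k\cdots\Pi_1$, where

$$
\Pi_iZ=\tfrac12(Z+U_iZU_i),\qquad\Pi_jZ=\tfrac12(Z-U_jZU_j)\quad(j\ne i).
$$

These are orthogonal projections, with $\Pi_iY=Y$ and $\|(I-\Pi_j)Y\|=\frac12\|\{U_j,Y\}\|$ for $j\ne i$. By Lemma 3,

$$
\mathbb E_z\varepsilon_z^2=2\|Y\|^2-2\langle Y,\Pi_k\cdots\Pi_1Y\rangle\le\sum_{j\ne i}\|\{U_j,Y\}\|^2. \tag{10}
$$

Since $|Y|U=U|Y|=Y$, multiplying on the left by $U$ shows that

$$\big\|UW|Y|U-\chi|Y|W\big\|=\varepsilon_z.$$

In an eigenbasis of $Y$, the scalar inequality $\big||y|-|y'|\big|\le|y-\chi y'|$ gives $\big\||Y|W-W|Y|\big\|\le\varepsilon_z$. Combining these two estimates and replacing $|Y|$ by $\Omega$,

$$
\|UW\Omega U-\chi W\Omega\|\le2\varepsilon_z+2\big\||Y|-\Omega\big\|.
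$$

By (9) and (10), the average error probability is at most $\bar e$. Apply Nayak's bound with $d=p^2$. □

We apply Lemma 4 to the cubes $A_\alpha^3$, because their anticommutation errors are bounded linearly in $Q$.

**Lemma 5** (Estimates for Cubes)**.** *Under Assumption 1, let $U_\alpha=\operatorname{sign}(A_\alpha)$ and $\Omega=\mathbb E|A_\alpha|^3$. Then*

$$
\mathbb E\|\{U_\alpha,A_\xi^3\}\|^2\le6Q,\qquad\mathbb E\big\||A_\alpha|^3-\Omega\big\|^2=M-\|\Omega\|^2\le4\sqrt{QM}.
$$

*Proof.* We use the notation of Appendix B. The pair $\alpha'=(\alpha+\xi)/\sqrt2$, $\xi'=(\xi-\alpha)/\sqrt2$ is again uniform, and $\{A_{\alpha'},A_{\xi'}\}=B^2-A^2$. Hence

$$
\Gamma(\alpha',\xi')+\Gamma(\xi',\alpha')=\sqrt2\,\{B,B^2-A^2\}=2\sqrt2\,\big(B^3-\tfrac12\{A^2,B\}\big).
$$

It follows that $\mathbb E\|B^3-\frac12\{A^2,B\}\|^2\le Q/2$.

The $(i,j)$ entry of $\{U_\alpha,\frac12\{A^2,B\}\}$ vanishes if $a_i$ and $a_j$ have different signs. Otherwise its absolute value is $(a_i^2+a_j^2)|B_{ij}|\le\sigma_{ij}^2|B_{ij}|$. This matrix therefore has norm at most $\|\Gamma(\alpha,\xi)\|$. By the triangle inequality in $L^2$,

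$$\mathbb E\|\{U_\alpha,B^3\}\|^2\le(1+\sqrt2)^2Q\le6Q.$$

For the second claim, the entries of $\partial_\xi|A_\alpha|^3$ are $B_{ij}$ times the divided difference of $|t|^3$ at $(a_i,a_j)$ [Bhatia, 1997, Theorem V.3.3]. Checking equal and opposite signs separately shows that this divided difference has absolute value at most $|\sigma_{ij}|(|a_i|+|a_j|)$. So

$$
\big\|\partial_\xi|A_\alpha|^3\big\|^2\le2\sum_{i,j}\sigma_{ij}^2(a_i^2+a_j^2)B_{ij}^2\le2\|\Gamma\|\,\|\{A^2,B\}\|\le4\|\Gamma\|\,\|A^2B\|.
$$

Hölder's inequality, first for Schatten norms and then for expectations, gives $\mathbb E\|A^2B\|^2\le M$. The claim follows from Cauchy–Schwarz and (7). □

*Proof of Lemma 2.* Note that $p\ge2$. Let $k$ be the largest even integer not exceeding $\min(N,8\log_2p)$. Either $k\ge N-1$ or $k\ge4\log_2p$. In both cases $2\log_2p\le(1-\delta)k$, where the first case uses $N\ge1/\delta$.

Let $q=Q/M$. We may assume $q\le1/64$, and then Lemma 5 gives $\|\Omega\|^2\ge M/2$. Apply Lemma 4 to $Y_i=A_{\alpha_i}^3$, where $\alpha_1,\dots,\alpha_k$ is a uniformly random orthonormal frame. For every frame it gives $\bar e\ge e_\delta$, where $e_\delta\in(0,1/2)$ solves $h(e_\delta)=\delta$. Averaging over frames and using Lemma 5,

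$$
e_\delta\le\mathbb E\bar e\le24kq+16\sqrt q.
$$

Hence $q\ge\min\big(e_\delta/(48k),\,e_\delta^2/1024\big)\ge c_\delta/\log p$. □

## Appendix D The Lower Bound

We use the inequality of Carbery and Wright [2001]: a nonzero polynomial $\phi$ of degree at most $d$ in independent standard Gaussians satisfies $\mathbb P(|\phi|\le\varepsilon\|\phi\|_{L^2})\le Cd\,\varepsilon^{1/d}$. In this appendix $c$ and $C$ denote positive absolute constants.

*Proof of Theorem 2.* We first choose the training and test inputs $(\alpha,\xi)$ at random. Let $\bar a=(100M)^{1/6}$, so that $p^{-1/3}\le\bar a\le100^{1/6}$, and let $\kappa=K_{\theta_0}(\alpha,\alpha)$.

*Step 1: three events.* We show that each of the following has probability at least $0.98$:

1. $|\Psi(\theta_0;\alpha,\xi)|\ge c\sqrt Q$.
2. $c\le\kappa\le C$.
3. $\|A_\alpha\|_{\rm op}\le\bar a$, and $|H(t)|\le30/\bar a$ for all complex $t$ with $|t|\le1/(8\bar a)$.

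For the first event, obtain $(\alpha,\xi)$ by Gram–Schmidt from independent standard Gaussian vectors $g,g'$. The function $\Psi$ is homogeneous of degree four in $\alpha$, is linear in $\xi$, and vanishes at $\xi=\alpha$. Hence

$$
\Psi(\theta_0;g,g')=Z\,\Psi(\theta_0;\alpha,\xi),\qquad Z=\|g\|^4\,\|g'-\langle g',\alpha\rangle\alpha\|.
$$

The factor $Z$ is independent of $(\theta_0,\alpha,\xi)$. The left side is a Gaussian polynomial of degree nine, whose $L^2$ norm is at least $\|Z\|_{L^2}\sqrt{Q/608}$ by Lemma 1. Apply Carbery–Wright, together with $\mathbb P(Z>10\|Z\|_{L^2})\le0.01$.

For the second event, condition on $\alpha$. Then $\kappa$ is a nonnegative quadratic polynomial with mean one, so Carbery–Wright and Markov's inequality apply.

For the third event, Markov's inequality gives $\|A_\alpha\|_{\rm op}\le\bar a$ with probability at least $0.99$. Fix such a pair. By (8), $H^{(l)}(0)=\frac12\theta_0^\top B_l\theta_0$ for $l\ge1$, where $(B_l)_{ij}=\sigma_{ij}^lB_{ij}$. Since $\|A\|=\|B\|=1$, both $|\operatorname{tr}B_l|$ and $\|B_l\|$ are at most $2^l\bar a^{l-1}$. Thus $\mathbb E_\theta|H^{(l)}(0)|\le2^l\bar a^{l-1}$. Summing the Taylor series,

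$$
\mathbb E_\theta\sup_{|t|\le1/(8\bar a)}|H(t)|\le(e^{1/4}-1)/\bar a\le0.3/\bar a.
$$

Markov's inequality finishes this step. From now on we work on the intersection of the three events, which has probability at least $0.94$.

*Step 2: the Taylor series of $D$.* On the disk $|t|\le1/(8\bar a)$, equation (8) gives

$$|F'(t)-\kappa|\le(e^{1/4}-1)\kappa<\kappa/3.$$

By Rouché's theorem, $F(t)=r$ has exactly one solution in this disk whenever $|r|<\kappa/(12\bar a)$. The solution is analytic in $r$ and real for real $r$, so these runs are regular. By (6) and Cauchy's estimate,

$$
D(r)=\sum_{l\ge2}D_lr^l,\qquad|D_l|\le\frac{30}{\bar a}\Big(\frac{12\bar a}{\kappa}\Big)^l\le C^l\bar a^{l-1}.
$$

By (3) and Lemma 2,

$$
|D_2|\ge c\sqrt Q\ge c_\delta\,\bar a^3/\sqrt{\log p}. \tag{11}
$$

*Step 3: a fixed residual.* Let $\rho=\min\big(R,\ c_1(\bar a\log p)^{-1/2}\big)$, where $c_1>0$ is sufficiently small in terms of $\delta$. This number is deterministic, and $\bar a\rho\le2c_1$. The series therefore converges geometrically on $|r|\le\rho$. The following combination cancels the terms of degrees three, four and five:

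$$
8\big[D(\rho/2)+D(-\rho/2)\big]-\tfrac12\big[D(\rho)+D(-\rho)\big]=3D_2\rho^2+O(\bar a^5\rho^6).
$$

We have $\bar a^5\rho^6\le c_1^4\rho^2\bar a^3/\log^2p$. By (11) and the choice of $c_1$, the remainder is at most $|D_2|\rho^2$ in absolute value. So some $r\in\{\pm\rho,\pm\rho/2\}$ satisfies $|D(r)|\ge\frac2{17}|D_2|\rho^2$. Moreover, since $R^2\le p^{1/8}$,

$$
\rho^2\bar a^3\ge\min\Big(\frac{R^2}{p},\ \frac{c_1^2\,p^{-2/3}}{\log p}\Big)\ge c_\delta\frac{R^2}{p}.
$$

Together with (11), this gives $|D(r)|\ge c_\delta R^2/(p\sqrt{\log p})$.

One of the four residuals therefore works with probability at least $0.94/4>1/5$ over $(\theta_0,\alpha,\xi)$. By Fubini's theorem, it works with probability at least $1/5$ over $\theta_0$ for some fixed pair $(\alpha,\xi)$. □

If all the matrices $A_x$ commute, then $\|\{U_\alpha,A_\xi^3\}\|^2=4\operatorname{tr}A_\xi^6$. Lemma 5 then gives $Q\ge2M/3$, which removes the logarithm from (11).

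## Appendix E The Matching Architecture

*Proof of Theorem 3.* Throughout, $p$ is large, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $\tau$.

*Step 1: construction.* Let $k=\lfloor\frac14\log_2p\rfloor$, and take a Clifford system of size $k$ in dimension $d=p_*(k)\le2p^{1/8}$.

Consider the distribution that gives mass $1/8$ to each of $\pm(1+\sqrt6)^{1/2}$ and mass $3/8$ to each of $\pm(1-\sqrt6/3)^{1/2}$. It is supported in $[-2,2]$, and its first four moments are $0,1,0,3$.

Let $\ell$ be the least power of two with $\ell\ge Nk$. The values of a uniformly random polynomial of degree at most five over $\mathbb F_\ell$ are uniform and six-wise independent [Joffe, 1974]. Since $8$ divides $\ell$, this yields a list of $\ell^6$ matrices $S\in\mathbb R^{k\times N}$ such that, for a uniform member of the list, the entries of $\sqrt k\,S$ are six-wise independent with the distribution above.

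We have $\ell^6d\le128k^6p^{7/8}\le p$. Repeat the whole list to obtain $S_1,\dots,S_m$ with $p':=md\in[p/2,p]$, and define

$$
A_x=\frac1{\sqrt{p'}}\bigoplus_{b=1}^m\gamma(S_bx)\ \oplus\ 0_{p-p'}.
$$

Write $\operatorname{avg}$ for the average over $b$. Then $\|S_b\|^2\le4N$ and $\operatorname{avg}S_b^\top S_b=I$, so Assumption 1 holds. For $v\perp x$ with $\|x\|\le1$,

$$
\operatorname{avg}\|S_bv\|^2\langle S_bv,S_bx\rangle=0,\qquad
\operatorname{avg}\|S_bv\|^2\langle S_bv,S_bx\rangle^2\lesssim\frac{\|v\|^4}{k}. \tag{12}
$$

The first average involves moments of degree four, so it equals its Gaussian value, which is zero. The second involves moments of degree six, so we may take the entries to be fully independent. Then $\langle Sv,Sx\rangle$ is an average of $k$ independent centered variables, and its fourth moment is $O(\|v\|^4/k^2)$. Also $\mathbb E\|Sv\|^4\le3\|v\|^4$, and Cauchy–Schwarz gives the bound.

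*Step 2: reduced dynamics.* Fix a task. Let $V$ be the span of the training inputs, $P$ the orthogonal projection onto $V$, and $v=\mathcal X^\top(\mathcal X\mathcal X^\top)^{-1}r$, so that $\|v\|\le R$. The discrepancy is linear in $x$ and vanishes on $V$, so we may assume $x\perp V$. Writing $K_s=K_{\theta_s}$, equation (1) becomes

$$
\frac{d\theta_s}{ds}=A_{\alpha_s}\theta_s,\qquad\alpha_s\in V,\quad PK_s\alpha_s=v.
$$

For the block $\theta^b\in\mathbb R^d$, put $u_b=\|\theta^b\|^2/d$ and $z_b=(\langle\theta^b,\gamma_j\theta^b\rangle/d)_{j\le k}$. The Clifford relations give $\|z_b\|\le u_b$ and

$$
K_s=\operatorname{avg}u_bS_b^\top S_b,\qquad
\frac{du_b}{ds}=\frac{2}{\sqrt{p'}}\langle S_b\alpha_s,z_b\rangle,\qquad
\frac{dz_b}{ds}=\frac{2}{\sqrt{p'}}u_bS_b\alpha_s. \tag{13}
$$

*Step 3: estimates at initialization.* The blocks are independent. Each $u_b(0)$ has mean $1$ and variance $2/d$, and each $z_b(0)$ has mean $0$ and covariance $2I/d$. Define the multilinear forms

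$$
E_1(a,\alpha,y)=\frac2{\sqrt{p'}}\operatorname{avg}\langle S_ba,z_b(0)\rangle\langle S_b\alpha,S_by\rangle,
$$

$$
E_2(a,a',\alpha,y)=\frac2{p'}\operatorname{avg}u_b(0)\langle S_ba,S_ba'\rangle\langle S_b\alpha,S_by\rangle.
$$

Computing second moments, with (12) and the Frobenius norm of the tensor $E_1$, gives

$$
\mathbb E\|K_0-I\|^2\lesssim\frac{N^2}{p},\qquad\mathbb E\|E_1\|^2\lesssim\frac{N^3}{p^2},
$$

$$
\mathbb E\,E_1(v,v,x)^2\lesssim\frac{R^4}{kp^2},\qquad\mathbb E\,E_2(v,v,v,x)^2\lesssim\frac{NR^6}{p^3}.
$$

The last bound uses the first identity in (12), which makes the mean vanish.

Put $\zeta=p^{-3/8}$, and recall that $N\le p^{1/8}$ and $R\le p^{1/16}$. By Markov's inequality, with probability at least $1-\tau$,

$$
\|K_0-I\|\lesssim\zeta,\quad\|E_1\|\lesssim\frac{N^{3/2}}p,\quad|E_1(v,v,x)|\lesssim\frac{R^2}{p\sqrt k},\quad|E_2(v,v,v,x)|\lesssim\frac{\zeta R^2}{p}. \tag{14}
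$$

We work on this event. By Cauchy–Schwarz, $|E_2|\le8N\|K_0\|_{\rm op}/p'\lesssim N/p$ on unit vectors.

*Step 4: regularity.* As long as $K_s\succeq I/2$, we have $\|\alpha_s\|\le2R$. The coefficient matrix of the linear system (13) for $(u_b,z_b)$ then has operator norm at most

$$\omega:=8R\sqrt{N/p'}\lesssim\zeta.$$

Also $|du_b/ds|\le\omega u_b$, so $e^{-\omega}K_0\preceq K_s\preceq e^\omega K_0$ for $s\le1$. For large $p$ this keeps $K_s\succeq\frac34I$ and keeps $\theta_s$ bounded. Hence the run is regular, with $\|K_s-I\|_{\rm op}\lesssim\zeta$. Setting $a_s=\int_0^s\alpha_{s'}\,ds'$, we obtain

$$
\|\alpha_s-v\|+\|a_s-sv\|\lesssim\zeta R. \tag{15}
$$

*Step 5: the discrepancy.* Choose $\tilde x\in x+V$ with $PK_0\tilde x=0$. Since $PK_0x=P(K_0-I)x$, we have $\|\tilde x-x\|\lesssim\zeta$. The discrepancies at $x$ and $\tilde x$ are equal, and the linearized prediction at $\tilde x$ is constant in $s$. Therefore

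$$
D=\int_0^1\langle\tilde x,(K_s-K_0)\alpha_s\rangle\,ds.
$$

Iterating the integral form of (13) gives

$$
u_b(s)-u_b(0)=\frac2{\sqrt{p'}}\langle S_ba_s,z_b(0)\rangle+\frac2{p'}u_b(0)\|S_ba_s\|^2+O(\omega^3u_b(0)).
$$

After averaging over $b$, the last term contributes a matrix lying between $-O(\omega^3)K_0$ and $O(\omega^3)K_0$. Hence

$$
D=\int_0^1\big[E_1(a_s,\alpha_s,\tilde x)+E_2(a_s,a_s,\alpha_s,\tilde x)\big]ds+O(\omega^3R).
$$

Replace $(a_s,\alpha_s,\tilde x)$ by $(sv,v,x)$, using (14) and (15). This yields

$$
D=\tfrac12E_1(v,v,x)+\tfrac13E_2(v,v,v,x)+\frac{R^2}{p}\,O\Big(\zeta N^{3/2}+\zeta RN+\frac{R^2N^{3/2}}{\sqrt p}\Big).
$$

Each of the three terms in parentheses is at most $p^{-3/16}$. By (14), $|D|\lesssim R^2/(p\sqrt k)\lesssim R^2/(p\sqrt{\log p})$. □
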